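# Modular Verification of Almost-Sure Termination beyond Descent Supermartingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to prove that a probabilistic while loop terminates almost surely, given that its body does. Huang, Fu, Chatterjee and Goharshady showed that the probabilistic variant rule is unsound. They repaired it with descent supermartingales, which must have bounded differences and decrease in expectation by a constant at every step.

We remove both requirements, for programs with discrete sampling and finite non-determinism. First, we give a sound and complete modular rule based on *gauged supermartingales*. These may be negative, have zero drift in the body and have unbounded differences, provided that their fluctuations in the $n$-th iteration are controlled at a non-decreasing scale $D_n$ with $\sum_n 1/D_n=\infty$. Second, we derive exact thresholds. For example, if differences are bounded and the $n$-th iteration takes $O(t_n)$ steps, with $t_n$ non-decreasing, then the variant rule is sound exactly when $\sum_n t_n^{-1/2}=\infty$. Third, for affine programs with linear invariants and light-tailed sampling, we synthesize a class of linear certificates in polynomial time. It includes the certificates found by the earlier algorithm, and it handles a loop that has no descent supermartingale of any form.

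## 1. Introduction

***Probabilistic programs and termination.*** A probabilistic program may draw random values and make non-deterministic choices. It terminates *almost surely* (a.s.) if it halts with probability 1 however these choices are resolved. The usual certificates for this property are supermartingales, that is, functions of the program state that do not increase in expectation.

***Modular approaches.*** A modular proof treats nested loops one at a time. It assumes that the body of a loop terminates, and supplies a side condition that limits the number of iterations. For ordinary programs the side condition is a variant. A variant never increases, drops once per iteration, and is bounded below *at the loop head*. Inside the body it may be arbitrarily negative, which is what allows simple expressions to serve as variants.

***Modular approaches for probabilistic programs.*** Ferrer Fioriti and Hermanns [7] proposed a probabilistic variant rule, the FHV-rule. Huang, Fu, Chatterjee and Goharshady [10] refuted it. Their main theorem restores soundness through descent supermartingales (DSMs), which have bounded differences and a fixed expected decrease at *every* step. They describe this strengthening as minimal.

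Later work has given complete rules based on non-negative supermartingales [12], and certificates that may become negative but must then stay negative [16, 17]. Neither admits a variant that makes fair random excursions far below zero and recovers before the next loop test. We determine when such excursions are harmless.

***Our contributions.*** All results concern programs with discrete sampling and finite non-determinism.

1. We introduce *gauged supermartingale maps*. A loop with an a.s. terminating body terminates a.s. if and only if it has such a map (Theorems 6.5 and 6.7). Every DSM-map is an instance, but neither bounded differences nor strict decrease in the body is required.

2. We find exactly how slow the iterations may be for the variant rule with bounded differences to remain sound. Suppose the duration of iteration $n$ has conditional $L^p$-norm $O(t_n)$, where $t_n$ is non-decreasing and $p>1/2$. The rule is sound if and only if $\sum_n t_n^{-p/(2p-1)}=\infty$, the exponent being $-1/2$ for $p=\infty$ (Theorem 7.1).

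3. We characterize the sound rules that restrict the body only through the distributions of one-step differences of a supermartingale. This holds when the differences are bounded on at least one side and sampling may depend on the state. Every such sound rule is an instance of ours (Theorem 7.2).

4. For affine programs with linear invariants and sampling distributions with an exponential moment, we synthesize a class of linear certificates in polynomial time (Theorems 8.2 and 8.3). The algorithm succeeds whenever that of [10] does. It also handles a loop with no DSM-map and no linear lexicographic certificate of the kinds synthesized in [1, 4, 17].

## 2. Preliminaries

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

### 2.1 Stochastic Processes and Martingales

We use the following standard facts [6, 18].

***Ville's inequality.*** A non-negative supermartingale $(U_k)$ with constant $U_0$ reaches $[a,\infty)$, for $a>0$, with probability at most $U_0/a$. In particular, it is a.s. bounded.

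***Lévy's zero–one law.*** If $(\mathcal F_k)$ is a filtration and $A\in\sigma(\bigcup_k\mathcal F_k)$, then $\mathbb P(A\mid\mathcal F_k)\to\mathbf 1_A$ a.s.

***The simple symmetric random walk.*** Started at $0$, the walk fails to reach $1$ within $j$ steps with probability
$$\beta(j)=2^{-j}\binom{j}{\lfloor j/2\rfloor}\sim\sqrt{\frac{2}{\pi j}}.$$
It reaches $-L$ before $1$ with probability $1/(L+1)$. From any point between $-L$ and $1$, the expected time to reach one of them is at most $(L+1)^2/4$.

### 2.2 Syntax and Semantics

***Programs.*** We use the language of [10]. It has integer variables, arbitrary arithmetic operations, assignments with discrete random samples, sequential composition, while loops, and conditional, probabilistic and non-deterministic branches. We also allow the distribution of a sample to depend on the current valuation. Only the "only if" part of Theorem 7.2 needs this extension.

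***Semantics.*** A *configuration* is a pair of a label and a valuation. There are countably many configurations. Each has one or two *moves*, which are probability distributions over successors. Terminal configurations are absorbing.

A *scheduler* selects a move after each finite history. A randomized scheduler is a mixture of deterministic ones, since its choices for all histories can be drawn in advance. We therefore consider only deterministic schedulers.

An initial valuation and a scheduler determine a random run $s_0,s_1,\dots$. *Step $k$* leads from $s_k$ to $s_{k+1}$, and $\mathcal F_k$ is generated by $s_0,\dots,s_k$. Conditioning on $\mathcal F_k$ means conditioning on one of countably many finite histories.

## 3. Problem Statement

Fix a loop $P=\textbf{while }G\textbf{ do }P'\textbf{ od}$ and a set of initial valuations, possibly all of them. The loop *terminates a.s.* if it reaches a terminal configuration with probability 1 from each of these valuations and under every scheduler. An *invariant* $I$ is a set that contains all reachable configurations.

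***Standing assumption.*** As in [10], the body $P'$ terminates a.s. from every valuation and under every scheduler. We seek side conditions under which $P$ terminates a.s.

***Iterations.*** An *entry configuration* consists of the loop head and a valuation satisfying $G$. Let $B_n$ be the time of the $n$-th visit to an entry configuration, or $\infty$ if there is none. Let $C_n$ be the next time after $B_n$ at which the run is at the loop head.

Iteration $n$ consists of the deterministic *entry step* $B_n$ and the *body steps* $k$ with $B_n<k<C_n$. There is at least one body step. The duration of the iteration is $T_n=C_n-B_n$. Put
$$\mathcal N=\{B_n<\infty\text{ for all }n\}.$$
By the standing assumption, $P$ terminates a.s. exactly when $\mathbb P(\mathcal N)=0$ for every initial valuation and scheduler.

## 4. Previous Approaches for Modular Verification

The earlier modular rules share the following core.

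**Definition 4.1 (Variant maps).** A real function $\eta$ on configurations is a *variant map* with respect to an invariant $I$ if:

- **(V1)** under every move from a configuration of $I$ in the body, the change of $\eta$ is integrable and has mean at most $0$;
- **(V2)** at every entry configuration of $I$, we have $\eta\ge0$ and the entry step strictly decreases $\eta$.

The map is *uniform* if the decrease in (V2) is at least a constant $\epsilon>0$.

Along a run we write
$$X_k=\eta(s_k),\qquad \Delta_k=X_{k+1}-X_k,\qquad \zeta_k=\Delta_k-\mathbb E(\Delta_k\mid\mathcal F_k),\qquad \epsilon_n=-\Delta_{B_n}.$$

***The FHV-rule.*** After a shift by label-dependent constants, a certificate of [7] is a uniform variant map for which $\mathbb E(|\Delta_k|\mid\mathcal F_k)$ is bounded. By [10], such a map does not imply a.s. termination, even if $|\Delta_k|$ itself is bounded.

***Non-negative maps.*** Agrawal, Chatterjee and Novotný [1] obtain a sound modular rule by requiring non-negativity throughout the loop.

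***The DSM-rule.*** After subtracting a constant, a DSM-map is a uniform variant map such that every step changes $\eta$ by an amount in a fixed interval $[a,b]$, with mean at most $-\epsilon$. The main theorem of [10] states that, under the standing assumption, a DSM-map implies a.s. termination.

## 5. A Loop beyond the DSM-rule

The following program modifies the counterexample of [10], in which $y$ is multiplied by four in each iteration. The sample $r$ is uniform on $\{-1,1\}$.

```
 1: while x >= 1 do
 2:     z := y;
 3:     while z >= 1 do
 4:         if x <= 1 then
 5:             x := x + r
            else
 6:             skip
            fi;
 7:         z := z - 1
        od;
 8:     y := y + w;
 9:     w := w + 2;
10:     x := x - 1
    od
```

*Figure 1. A fair walk with a barrier, run for quadratically growing times.*

Our algorithm proves that this loop terminates a.s. from every valuation (Example 8.4).

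**Proposition 5.1.** *From $(x,y,w)=(1,1,3)$, the loop in Figure 1 has an infinite expected number of iterations. Whatever invariant is used, it has:*

1. *no DSM-map;*
2. *no non-negative uniform variant map;*
3. *no linear lexicographic ranking supermartingale in the sense of [1], [4] or [17], with one ranking component assigned to each transition.*

*Proof.* Iteration $n$ starts with $x=1$ and $y=n^2$. Another iteration follows exactly when the walk reaches $2$. Hence
$$\mathbb P(B_{n+1}<\infty)=\prod_{i\le n}\bigl(1-\beta(i^2)\bigr)=n^{-\sqrt{2/\pi}+o(1)}.$$
These probabilities are not summable, because $\sqrt{2/\pi}<1$.

(1) With a DSM-map, Hoeffding's inequality makes the probability of being unterminated with $X_k\ge0$ exponentially small in $k$, as shown in [10]. Summing over $k$ would bound the expected number of iterations.

(2) A non-negative uniform variant map would bound this expectation by $X_0/\epsilon$.

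(3) Call a transition *internal* if it stays within the outer loop. Let $f$ be the first component that ranks some internal transition $e$. In each of the three notions, $f$ has these properties:

- it does not increase in expectation under internal transitions;
- whenever $e$ is enabled, $f\ge0$ and, after rescaling, $f$ decreases in expectation by at least $1$;
- once negative, it stays negative until the loop exit is enabled.

In every iteration $n\ge2$, the transition $e$ is taken with conditional probability at least $1/2$. So its expected number of uses is infinite.

Since $f$ is linear and label 5 is the only random step, the centred changes of $f$ are bounded by a constant $K$. Let $\tau$ be the first time at which $f<0$ or the exit is enabled. From time $\tau$ on, $e$ is not used. Let $M_k$ be the sum of the centred changes before time $\min(k,\tau)$, and $N_k$ the number of uses of $e$ before that time.

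For $k<\tau$ we have $f(s_0)+M_k-N_k\ge f(s_k)\ge0$. One more step lowers the left side by at most $K+1$. Since $\mathbb EM_k=0$, we get $\mathbb EN_k\le f(s_0)^++K+1$ for all $k$, a contradiction. ∎

## 6. Our Modular Approach

The FHV-rule fails because rare, deep losses can pay for a likely gain. We separate two kinds of steps. At a *damped* step the drift pays for the fluctuation, and any number of such steps is allowed. The remaining steps share a budget, which may grow from one iteration to the next.

**Definition 6.1 (Damping).** An *envelope* is a function $h:(0,\infty)\to(0,\infty)$ such that $h(t)$ is non-increasing, $t^2h(t)$ is non-decreasing and $\int_1^\infty h<\infty$. A number $D>0$ is a *scale* for $h$ if $\int_D^\infty h\le 1/32$.

A random variable $\Delta$ is *$(D,h)$-damped* if some integrable function $\bar\Delta$ of $\Delta$ satisfies $\bar\Delta\ge\max(\Delta,-D)$ and
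$$\mathbb E\min\bigl(1,\bar\Delta^2/t^2\bigr)\le h(t)\cdot(-\mathbb E\bar\Delta)\qquad\text{for all }t\ge D.\tag{1}$$

Condition (1) forces $\mathbb E\bar\Delta\le0$. Damping is preserved when $D$ increases. Every $\Delta\le0$ is damped, with $\bar\Delta=0$.

***Gauges and exposure.*** Fix a variant map, an initial valuation and a scheduler. A *gauge* assigns to each iteration $n$ an envelope $h_n$ and a scale $D_n$ for it. Both are determined by the history up to $B_n$, and $D_1\le D_2\le\cdots$.

A body step $k$ of iteration $n$ is *damped* if $\Delta_k$, conditioned on $\mathcal F_k$, is $(D_n,h_n)$-damped. Otherwise it is *free*. The *exposure* of the iteration is
$$S_n=\max\Biggl\{\Bigl(\sum_{k\text{ free},\ X_k<0}\mathbb E(\zeta_k^2\mid\mathcal F_k)\Bigr)^{1/2},\ \ \max_{k\text{ free}}\,(X_k^++\zeta_k)^-\Biggr\}.$$
Here $k$ ranges over the body steps of iteration $n$, and an empty maximum is $0$. The first term measures the free fluctuation below zero. The second measures how far below zero the noise of one free step can push the map.

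**Definition 6.2 (Gauged supermartingale maps).** A variant map is a *gauged supermartingale map* (GSM-map) if, for every initial valuation and scheduler, there are a gauge and a non-increasing $\delta:[0,\infty)\to(0,\infty)$ such that, a.s.:

- **(G1)** $\mathbb E\bigl((S_n-D_n)^+\mid\mathcal F_{B_n}\bigr)\le\epsilon_n/20$ whenever $B_n<\infty$;
- **(G2)** $\epsilon_n\ge\delta(X_{B_n}/D_n)$ whenever $B_n<\infty$;
- **(G3)** $\sum_n1/D_n=\infty$ on $\mathcal N$.

Condition (G1) concerns a single execution of the body, and (G2) is automatic for uniform maps. Section 8 gives one-step conditions that imply all three.

We first show that strict decrease gives damping under a first-moment assumption alone.

**Lemma 6.3.** *Let $\xi\ge0$ be integrable and let $\epsilon>0$. There are an envelope $h$ and a scale $D$ for it with the following property. If $\Delta$ is integrable, $\mathbb E\Delta\le-\epsilon$, and $|\Delta-\mathbb E\Delta|$ is stochastically dominated by $\xi$, then $\Delta$ is $(D,h)$-damped.*

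*Proof.* Put $h(t)=(2/\epsilon)\,\mathbb E\min(1,(\xi+\epsilon)^2/t^2)$. This is an envelope, since $\int_0^\infty\min(1,x^2/t^2)\,dt=2x$ for $x\ge0$. Choose a scale $D$ with $\mathbb E(\xi+\epsilon-D)^+\le\epsilon/2$.

Let $\zeta=\Delta-\mathbb E\Delta$ and $\bar\Delta=\max(\zeta-\epsilon,-D)$. Then $\bar\Delta\ge\max(\Delta,-D)$, $\mathbb E\bar\Delta\le-\epsilon/2$ and $|\bar\Delta|\le|\zeta|+\epsilon$. This gives (1). ∎

The next inequality takes the place of Hoeffding's inequality in [10]. It is of Dubins–Savage type [5, 8], but needs no second moment.

**Lemma 6.4.** *Let $h$ be an envelope and $D>0$. Let $(Y_j)$ be an adapted process with $Y_0=0$. Suppose that each increment $\bar\Delta$ is at least $-D$ and, conditionally on the past, is integrable and satisfies (1). Then, for $a>0$,*
$$\mathbb P(Y_j\ge a\text{ for some }j)\le4\int_a^\infty h+\frac Da.$$

*Proof.* Let $H(t)=h(t)+D/(4t^2)$, which is again an envelope, and let $\Gamma(y)=4\int_y^\infty H$. The claimed bound is $\Gamma(a)$. Put $g(y)=\min(1,\Gamma(y))$ for $y>0$, and $g(y)=1$ for $y\le0$. We show that $\mathbb Eg(y-\bar\Delta)\le g(y)$ for every $y$.

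This is clear if $g(y)=1$, so assume $\Gamma(y)<1$. Then $y>D$. Since $H(t)\ge y^2H(y)/t^2$ for $t\ge y$, we also have $4yH(y)\le\Gamma(y)<1$.

For every $u>0$, the value $H(u)$ lies between $H(y)$ and $y^2H(y)/u^2$. Consequently
$$|H(u)-H(y)|\le6H(y)\,|u-y|/y\qquad\text{for }u\ge y/2.$$
For $-y\le z\le y/2$, integration gives
$$\Gamma(y-z)\le\Gamma(y)+4H(y)z+12H(y)z^2/y\le\Gamma(y)+4H(y)z+3z^2/y^2.$$
For $z>y/2$ we have $g(y-z)\le1\le4\min(1,z^2/y^2)$. So, for every $z\ge-D$,
$$g(y-z)\le g(y)+4H(y)z+4\min(1,z^2/y^2).$$
Substitute $z=\bar\Delta$ and take expectations. By (1) and $h\le H$, the last two terms have a non-positive total.

Thus $g(a-Y_j)$ is a non-negative supermartingale. It equals $1$ when $Y_j\ge a$, and Ville's inequality applies. ∎

We now prove the main theorem.

**Theorem 6.5 (Soundness of GSM-maps).** *If the body of $P$ terminates a.s. and $P$ has a GSM-map, then $P$ terminates a.s.*

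*Proof.* Fix an initial valuation, a scheduler, a gauge and $\delta$ as in Definition 6.2. For each damped step $k$, let $\bar\Delta_k$ be as in Definition 6.1. Put $Z_k=\mathbb P(\mathcal N\mid\mathcal F_k)$.

Fix $m$, condition on a finite history ending at $B_m$, and let
$$\tau=\inf\{k\ge B_m: Z_k<3/4\}.$$
It suffices to prove that $\mathcal N\cap\{\tau=\infty\}$ is null. Indeed, by Lévy's law, almost every run in $\mathcal N$ lies in one of these countably many events.

In Steps 1 and 2 we fix $n\ge m$ and condition further on a history ending at $b=B_n<\tau$. Write
$$D=D_n,\qquad S=S_n,\qquad e=\mathbb E(S-D)^+\le\epsilon_n/20,\qquad \tau'=\min(\tau,C_n).$$
The time $\tau'$ is a.s. finite because the body terminates. The entry step is deterministic, so $Z_{b+1}=Z_b$ and $\tau'\ge b+2$.

*Step 1: the depth reached before $\tau'$.* Let $R=\max_{b\le k<\tau'}X_k^-$. We claim that
$$\mathbb P(R>a)\le4\,\mathbb P(S>a/4)\qquad\text{for }a\ge16D.\tag{2}$$

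On $\{R>a\}$, let $\kappa<\tau'$ be the first time after $b$ with $X_\kappa<-a$. Condition on the history up to $\kappa$. Let $\lambda$ be the first $k>\kappa$ such that $X_k\ge0$ or $k=C_n$. On $\mathcal N$ we have $X_{C_n}\ge0$ by (V2). Hence $X_\lambda-X_\kappa>a$ with conditional probability at least $Z_\kappa\ge3/4$.

Among the steps $\kappa\le k<\min(j,\lambda)$, let $Y_j$ be the sum of $\bar\Delta_k$ over the damped ones, and $M_j$ the sum of $\zeta_k$ over the free ones. Then
$$X_\lambda-X_\kappa\le Y_\lambda+M_\lambda.$$
By Lemma 6.4, the event $Y_\lambda\ge a/2$ has conditional probability at most $1/8+2D/a\le1/4$.

Stop $M$ just before the first step that would raise the sum of its conditional variances above $(a/4)^2$. The stopped martingale has second moment at most $(a/4)^2$. It agrees with $M$ on $\{S\le a/4\}$, because $X_k<0$ for $\kappa\le k<\lambda$. By Chebyshev's inequality, the event $\{M_\lambda\ge a/2,\ S\le a/4\}$ has conditional probability at most $1/4$.

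It follows that $S>a/4$ has conditional probability at least $3/4-1/4-1/4=1/4$. This proves (2). Integrating over $a\ge16D$ gives
$$\mathbb E(R-16D)^+\le16\,\mathbb E(S-4D)^+\le16e.\tag{3}$$

*Step 2: optional stopping.* For a body step $k$, put $\tilde X_{k+1}=X_k+\bar\Delta_k$ if it is damped, and $\tilde X_{k+1}=X_k+\zeta_k$ if it is free. In both cases,
$$\tilde X_{k+1}\ge X_{k+1},\qquad \mathbb E(\tilde X_{k+1}\mid\mathcal F_k)\le X_k,\qquad \tilde X_{k+1}\ge-X_k^--\max(D,S).$$
For a free step, the last inequality follows from $X_k+\zeta_k=-X_k^-+(X_k^++\zeta_k)$.

Let $W=\tilde X_{\tau'}$. For $k\ge b+1$, put $W_k=X_k$ if $k<\tau'$, and $W_k=W$ otherwise. Every $W_k$ is at least $-R-\max(D,S)$, which is integrable by (3) and (G1). On $\{k<\tau'\}$ we have $W_{k+1}\le\tilde X_{k+1}$. So $(W_k)$ is a supermartingale starting at $X_b-\epsilon_n$, and Fatou's lemma gives $\mathbb EW\le X_b-\epsilon_n$.

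Moreover, $(W+17D)^-\le(R-16D)^++(S-D)^+$. By (3),
$$\mathbb E(W+17D)^+\le X_b+17D-\epsilon_n+17e\le X_b+17D-\tfrac3{20}\epsilon_n.\tag{4}$$

*Step 3: summing over iterations.* For $n\ge m$, let $U_n=X_{B_n}/D_n+17$ if $B_n<\tau$, and $U_n=0$ otherwise.

If $B_{n+1}<\tau$, then $B_{n+1}=\tau'$ and $0\le X_{B_{n+1}}\le W$. Since $D_{n+1}\ge D_n$, we get $U_{n+1}\le(W+17D_n)^+/D_n$. This bound also holds when $U_{n+1}=0$. By (4),
$$\mathbb E(U_{n+1}\mid\mathcal F_{B_n})\le U_n-\frac3{20}\cdot\frac{\epsilon_n}{D_n}\,\mathbf 1_{\{B_n<\tau\}}.$$
So $(U_n)$ is a non-negative supermartingale and is a.s. bounded. Also, $\sum_n\mathbf 1_{\{B_n<\tau\}}\epsilon_n/D_n$ has finite expectation.

On almost every run in $\mathcal N\cap\{\tau=\infty\}$, the ratios $X_{B_n}/D_n$ are therefore bounded and $\sum_n\epsilon_n/D_n<\infty$. By (G2), the $\epsilon_n$ are bounded away from $0$ on such a run. Hence $\sum_n1/D_n<\infty$, and (G3) shows that these runs form a null set. ∎

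Even the case without free steps strengthens the theorem of [10].

**Corollary 6.6.** *Let the body of $P$ terminate a.s., and let $\eta$ be a uniform variant map. Fix $\epsilon>0$ and an integrable $\xi\ge0$. Suppose that the change $\Delta$ of $\eta$ under each body move satisfies one of the following:*

- *$\Delta\le0$ surely;*
- *$\mathbb E\Delta\le-\epsilon$, and $|\Delta-\mathbb E\Delta|$ is stochastically dominated by $\xi$.*

*Then $\eta$ is a GSM-map, and $P$ terminates a.s.*

*Proof.* Take the constant gauge given by Lemma 6.3. All body steps are damped, so $S_n=0$. ∎

A DSM-map satisfies the second alternative at every step, with $\xi=b-a$.

***Remark (Non-negative maps).*** A non-negative variant map has $S_n=0$ under every gauge, since $X_k+\zeta_k\ge X_{k+1}\ge0$. So Theorem 6.5 also covers the non-negative uniform maps of [1].

By Proposition 5.1, the DSM-rule is incomplete. Our rule is complete. The proof adapts the construction of Mertens, Samuel-Cahn and Zamir [14], which was brought to probabilistic programs in [12].

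**Theorem 6.7 (Completeness of GSM-maps).** *If $P$ terminates a.s., then it has a GSM-map with respect to the set $I$ of reachable configurations.*

*Proof.* From every $s\in I$, the program terminates a.s. under every scheduler. For a set $A$ of configurations, let $v_A(s)$ be the supremum, over schedulers, of the probability of visiting $A$ from $s$. No move increases $v_A$ in expectation. List the entry configurations of $I$ as $e_1,e_2,\dots$, and let $A_i=\{e_j:j\ge i\}$. We first show that $v_{A_i}(s)\to0$ for every $s\in I$.

Let $q_k(s)$ be the supremum of the probability of not terminating within $k$ steps from $s$. At a non-terminal $s$, the value $q_{k+1}(s)$ is the largest expectation of $q_k$ under a move from $s$. There are at most two moves, so the decreasing limit $q$ satisfies the same equation. Under a scheduler that always takes a maximizing move, $q(s_k)$ is a bounded martingale that is a.s. eventually $0$. Hence $q=0$ on $I$.

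Let $\mathbb P^*$ be the law of the run from $s$ when moves are chosen uniformly at random. Then
$$v_{A_i}(s)\le q_k(s)+2^k\,\mathbb P^*(A_i\text{ is visited within }k\text{ steps}).$$
Letting $i\to\infty$ and then $k\to\infty$ proves the claim.

Enumerate $I$, and choose $i_1<i_2<\cdots$ so that $v_{A_{i_l}}\le2^{-l}$ at its first $l$ elements. Define
$$\eta=\sum_l v_{A_{i_l}}+\sum_j2^{-j}v_{\{e_j\}}$$
on $I$, and put $\eta=0$ elsewhere. This map is finite and non-negative, and satisfies (V1). Since $\eta(e_j)\ge\#\{l:i_l\le j\}$, each sublevel set of $\eta$ contains finitely many $e_j$.

At the successor of $e_j$ we have $v_{\{e_j\}}<1$. Otherwise, some scheduler would make the $l$-th return to $e_j$ with conditional probability at least $1-2^{-l}$, and so would run forever with positive probability. As $v_{\{e_j\}}(e_j)=1$, condition (V2) holds.

Let $\delta(x)$ be the minimum of $1$ and the entry decreases at those $e_j$ with $\eta(e_j)\le x$. Take $D_n=1$ and $h_n(t)=1/(32t^2)$. Then (G2) and (G3) hold, and (G1) holds because $\eta\ge0$ gives $S_n=0$. ∎

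## 7. Exact Thresholds for Soundness

One can repair the FHV-rule by limiting the duration of the iterations, or by limiting the distributions of single steps. In the two settings below, Theorem 6.5 gives exactly the sound repairs.

***Limiting the duration.*** Let $p\in(1/2,\infty]$ and $1\le t_1\le t_2\le\cdots$. The *$(p,t)$-rule* concludes that $P$ terminates a.s. from the standing assumption and two premises:

- $P$ has a uniform variant map with bounded differences;
- for some constant $K$, the conditional $L^p$-norm of $T_n$ given $\mathcal F_{B_n}$ is always at most $Kt_n$.

Put $\alpha=p/(2p-1)$, with $\alpha=1/2$ for $p=\infty$.

**Theorem 7.1.** *The $(p,t)$-rule is sound if and only if $\sum_nt_n^{-\alpha}=\infty$.*

*Proof.* Suppose that the series diverges, and let $|\Delta_k|\le b$. Under any gauge, $S_n\le2b\sqrt{T_n}$. Take $h_n(t)=1/(32t^2)$ and $D_n=Lt_n^\alpha$, with $L\ge1$ large. If $p=\infty$, then $S_n\le D_n$. If $p<\infty$, then
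$$\mathbb E\bigl((S_n-D_n)^+\mid\mathcal F_{B_n}\bigr)\le\frac{\mathbb E(S_n^{2p}\mid\mathcal F_{B_n})}{D_n^{2p-1}}\le\frac{(2b)^{2p}K^p}{L^{2p-1}}.$$
So (G1)–(G3) hold for large $L$, and Theorem 6.5 applies.

Suppose that the series converges. Consider the following loop, started at $x=1$, $n=0$, with $r$ uniform on $\{-1,1\}$.

```
while x >= 1 do
    n := n + 1;  x := x - 1;  k := 0;
    while x <= 0 and φ do  x := x + r;  k := k + 1  od
od
```

For $p=\infty$, the test $\varphi$ is $k<\lceil t_n\rceil$. For $p<\infty$, it is $x>-L_n$, where $L_n=\lceil t_n^\alpha\rceil$. We set $t_n=1$ for $n\le0$. The body terminates a.s.

Let $\eta$ be $x-1$ from the start of the body until $x$ has been decremented, and $x$ at all other labels. This is a uniform variant map with differences bounded by $1$.

For $p=\infty$, we have $T_n=O(t_n)$. Iteration $n$ is the last with conditional probability $\beta(\lceil t_n\rceil)=O(t_n^{-1/2})$.

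For $p<\infty$, iteration $n$ is the last with conditional probability $1/(L_n+1)\le t_n^{-\alpha}$. Let $\Theta$ be the number of steps of its walk. By Markov's inequality, each block of $(L_n+1)^2$ steps ends the walk with probability at least $3/4$. Hence
$$\mathbb P(\Theta>2j)\le\beta(j)\,4^{-\lfloor j/(L_n+1)^2\rfloor}.$$
Since $p>1/2$, this yields
$$\mathbb E\Theta^p=O\Bigl(1+\sum_{j\ge1}j^{p-3/2}\,4^{-j/(L_n+1)^2}\Bigr)=O(L_n^{2p-1})=O(t_n^p).$$

In both cases the premises of the rule hold. The conditional exit probabilities are summable and at most $1/2$, so the loop runs forever with positive probability. ∎

For example, with any $\gamma>0$:

| Bound on iteration $n$ | Sound | Unsound |
|---|---|---|
| Worst-case duration | $O(n^2\log^2n)$ | $O(n^2\log^{2+\gamma}n)$ |
| Conditional expected duration | $O(n\log n)$ | $O(n\log^{1+\gamma}n)$ |

The counterexample of [10] has durations of order $4^n$.

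***Limiting single steps.*** Let $\mathcal K$ be a set of discrete distributions on $\mathbb R$ with finite non-positive means, containing the point mass at $0$. The *$\mathcal K$-rule* concludes that $P$ terminates a.s. from the standing assumption and a uniform variant map whose change under every body move has its distribution in $\mathcal K$.

**Theorem 7.2.** *Suppose that the supports of the members of $\mathcal K$ have a common lower bound or a common upper bound. The $\mathcal K$-rule is sound for programs with valuation-dependent sampling if and only if all members of $\mathcal K$ are $(D,h)$-damped for a single envelope $h$ and scale $D$.*

*Proof.* The "if" part is Theorem 6.5 with $S_n=0$. Assume now that the rule is sound.

A *strategy* plays a fixed finite number of rounds. In each round it chooses a member of $\mathcal K$, depending on the earlier samples, and draws from it. It can idle by choosing the point mass at $0$. Let $u(y)$ be the supremum, over strategies, of the probability that the samples sum to at least $y$. The function $u$ is non-increasing and equals $1$ on $(-\infty,0]$. It satisfies
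$$\mathbb E\,u(y-\Delta)\le u(y)\qquad\text{for all }y\text{ and all }\Delta\text{ with distribution in }\mathcal K.\tag{5}$$
To see this, draw $\Delta$ first, and continue almost optimally after finitely many outcomes that carry almost all the mass.

We claim that $u(1)<1$. Otherwise, for each $n\ge1$, some strategy $\Pi_n$ gains at least $1$ with probability at least $1-2^{-n}$. In the program from the proof of Theorem 7.1, replace the inner loop by one that plays $\Pi_n$ and adds each sample to $x$. The possible values of $x$ and the histories of the strategies are countable. So they can be coded together in one integer variable, which is updated by one sampling assignment per round.

The same map $\eta$ then satisfies the premises of the $\mathcal K$-rule. Yet the loop runs forever with probability at least $\prod_n(1-2^{-n})>0$. This proves the claim.

*Case 1: the supports lie in $(-\infty,A]$, with $A>0$.* When a running sum first reaches $1$, it is at most $1+A$. Hence $u(y+1+A)\le u(1)u(y)$ for $y\ge0$, and $u$ decays exponentially.

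Choose $\theta>0$ with $0<\int_{\mathbb R}e^{\theta y}u(y)\,dy<\infty$. Multiplying (5) by $e^{\theta y}$ and integrating gives $\mathbb Ee^{\theta\Delta}\le1$.

Put $\bar\Delta=\max(\Delta,-2/\theta)$. Then $e^{\theta\Delta}\ge(1+\theta\bar\Delta/2)^2$, so $\mathbb E\bar\Delta^2\le(4/\theta)(-\mathbb E\bar\Delta)$. The envelope $h(t)=4/(\theta t^2)$ works, with any scale $D\ge2/\theta$.

*Case 2: the supports lie in $[-A,\infty)$, with $A\ge1$.* Let $g$ be the convolution of $u$ with $\frac12e^{-|y|}$. It takes values in $[0,1]$ and also satisfies (5). The function $f=-g'$ is the convolution of the same kernel with the non-zero measure $-du$. Therefore
$$f>0,\qquad \int f\le1,\qquad e^{-|s|}\le f(y+s)/f(y)\le e^{|s|}.$$
Fix $\Delta$ with distribution in $\mathcal K$, and put $d=-\mathbb E\Delta$. The constants below do not depend on $\Delta$.

Integrating (5) for $g$ over $y\in[0,R]$ gives
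$$\mathbb E\int_{-\Delta}^0g\le\mathbb E\int_{R-\Delta}^Rg.$$
As $R\to\infty$, the right side tends to $g(\infty)\,\mathbb E\Delta\le0$ by dominated convergence. The function $\psi(z)=\int_{-z}^0g$ has continuous second derivative $f(-z)>0$. So $\psi(z)\ge g(0)z+c\min(z^2,|z|)$ for some $c>0$. It follows that
$$\mathbb E\min(\Delta^2,|\Delta|)\le K_1d.\tag{6}$$

Next let $c'=g(0)-g(1)>0$ and $K_2=Ae^A$. For $y\ge1$ and $z\ge-A$,
$$g(y-z)-g(y)\ge f(y)\bigl(z-K_2\min(z^2,|z|)\bigr)+c'\,\mathbf 1_{\{z>y\}}.$$
For $z\le1$, this follows by writing the left side as $\int_0^zf(y-s)\,ds$ and using $|f(y-s)-f(y)|\le e^A|s|f(y)$. For $z>1$, the first term on the right is negative, and the inequality follows from the monotonicity of $g$.

Taking expectations and using (5) and (6), we get $\mathbb P(|\Delta|>y)\le K_3f(y)\,d$ for $y\ge A$. Together with (6), this shows that for $t\ge A$,
$$\mathbb E\min(1,\Delta^2/t^2)\le\frac d{t^2}\Bigl(AK_1+2K_3\int_A^tyf(y)\,dy\Bigr).$$
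By Fubini's theorem, the coefficient of $d$ is integrable over $[A,\infty)$. Hence
$$h(t)=t^{-2}+\sup_{\Delta:\ d>0}\ d^{-1}\,\mathbb E\min(1,\Delta^2/t^2)$$
is an envelope, where an empty supremum is $0$. By (6), $d=0$ only when $\Delta=0$. So every member of $\mathcal K$ is $(D,h)$-damped for any scale $D\ge A$, with $\bar\Delta=\Delta$. ∎

***Remark (The weakest step condition).*** Suppose that differences are bounded on both sides, as in [10]. The $\mathcal K$-rule is then sound exactly when $\mathbb E\Delta^2\le K\cdot(-\mathbb E\Delta)$ holds throughout $\mathcal K$ for some constant $K$. Necessity is (6), and sufficiency follows with $h(t)=K/t^2$. So the drift need only dominate the second moment, and it need not be bounded away from zero.

## 8. A Template-Based Algorithm for Synthesizing GSM-maps

***Assumptions.*** In this section the program is affine with rational coefficients. The invariant at each label, the guards and their negations are given as finite unions of closed rational polyhedra. Each sampling variable $r$ has a fixed distribution with a given rational mean, and $\mathbb Ee^{\theta|r|}<\infty$ for some $\theta>0$. Constant samples, and branches with probability $0$ or $1$, are treated as deterministic. A *linear map* assigns an affine expression to each label.

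***Pieces.*** Intersecting invariants with guards splits the moves into polynomially many *pieces* $m$. Each piece is a move at a label together with a non-empty polyhedron $H_m$. Where pieces overlap, we assign each configuration and move to one of them.

On a piece $m$, a linear map $f$ changes by
$$-d^f_m(\mathbf x)+g^f_m(\mathbf x)\,\xi_m.$$
Here $\xi_m$ is the centred random part of the assignment, or the centred coin of the probabilistic branch. For a deterministic move we set $g_m^f=0$. Both $d_m^f$ and $g_m^f$ are affine in $\mathbf x$ and linear in the coefficients of $f$. We say that, on $m$, the map $f$ is:

- *weak* if $d_m^f\ge0$ and $g_m^f$ is bounded on $H_m$;
- *quiet* if it is weak and $g_m^f=0$ on $H_m$;
- *strict* if it is weak and $\inf_{H_m}d_m^f>0$;
- *steady* if it is quiet or strict.

**Definition 8.1 (Clocked certificates).** A *clock* for a body piece $m$ is a triple of linear maps $\rho_0,\rho_1,\rho_2$, each steady on all body pieces, such that:

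- **(C1)** $\rho_0$ is strict on $m$ and non-negative on $H_m$;
- **(C2)** for some constant $K$, the following hold on all entry pieces, where primes denote values after the entry step:
$$\rho_0'\le\rho_1,\qquad \rho_1'\le\rho_1+\rho_2,\qquad \rho_2'\le\rho_2+K.$$

A *clocked certificate* is a linear map $\eta$ that is non-negative and strict on entry pieces, weak on all body pieces, and steady on every body piece that has no clock.

Informally, $\rho_0$ counts down the uses of $m$ within an iteration, and (C2) makes its starting value grow at most quadratically.

**Theorem 8.2.** *Under the assumptions of this section, every clocked certificate is a GSM-map. Hence it proves a.s. termination of $P$, given that of the body.*

*Proof.* A clocked certificate $\eta$ is a uniform variant map, so (G2) holds for any gauge. Fix one clock for each piece that has one.

For small $|v|$ we have $\mathbb Ee^{v\xi_m}\le e^{O(v^2)}$. So there are $\theta,\gamma>0$ such that the change $\Delta\rho$ of every clock component $\rho$ satisfies
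$$\mathbb Ee^{\theta\Delta\rho}\le1\ \text{ on all body pieces},\qquad \mathbb Ee^{\theta\Delta\rho}\le e^{-\gamma}\ \text{ where }\rho\text{ is strict}.\tag{7}$$

*Growth of the clocks.* By (7) and Ville's inequality, the running total of the changes of each component over all body steps is a.s. bounded above. By (C2), on almost every run $\rho_2(s_{B_n})^+=O(n)$. It follows that $\rho_1(s_{B_n})^+=O(n^2)$ and $\rho_0(s_{B_n+1})^+=O(n^2)$.

Let $Q_n$ be the maximum of $1$ and the values $\rho_0(s_{B_i+1})$, over all $i\le n$ and all clocks. Then $Q_n$ is non-decreasing, is determined at time $B_n$, and is a.s. $O(n^2)$.

*Uses of clocked pieces.* Let $\rho_0$ belong to the clock of $m$. Let $J_k$ count the uses of $m$ in iteration $n$ before time $k$. By (7), $\exp(\theta\rho_0(s_k)+\gamma J_k)$ is a non-negative supermartingale during the body. By (C1), it is at least $e^{\gamma j}$ at the $(j+1)$-st use of $m$. So, given $\mathcal F_{B_n}$, the piece is used more than $j$ times with probability at most $e^{\theta Q_n-\gamma j}$.

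Let $N_n$ be the total number of uses of clocked pieces in iteration $n$. The tail bound gives a constant $c\ge1$ and random variables $N_n'\ge0$ with
$$N_n\le cQ_n+N_n',\qquad \mathbb E(N_n'\mid\mathcal F_{B_n})\le c.$$
Enlarge $c$ so that it also bounds the conditional second and third absolute moments of $\zeta_k$ at all body steps. This is possible because $\eta$ is weak.

*The gauge.* By Lemma 6.3, a single pair $(D,h)$ damps all steps on pieces where $\eta$ is steady. Take $h_n=h$ and $D_n=L\sqrt{Q_n}$, with $L\ge\max(D,c)$. Then $D_n=O(n)$ a.s., which gives (G3).

Every free step uses a clocked piece. So the first term of $S_n$ is at most
$$\sqrt{cN_n}\le\sqrt{D_n^2+cN_n'}\le D_n+\frac{cN_n'}{2L}.$$
The second term exceeds $D_n$ by at most $\sum_{k\text{ free}}|\zeta_k|^3/D_n^2$. Since $\mathbb E(N_n\mid\mathcal F_{B_n})\le2cQ_n$, we obtain
$$\mathbb E\bigl((S_n-D_n)^+\mid\mathcal F_{B_n}\bigr)\le\frac{c^2}{2L}+\frac{2c^2}{L^2}.$$
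Thus (G1) holds for large $L$. ∎

***The synthesis algorithm.*** We use the affine form of Farkas' Lemma [15]: an inequality $\mathbf c^{\mathrm T}\mathbf x\le d$ holds on a non-empty polyhedron $\{\mathbf x:\mathbf A\mathbf x\le\mathbf b\}$ exactly when some $\mathbf y\ge\mathbf 0$ satisfies $\mathbf A^{\mathrm T}\mathbf y=\mathbf c$ and $\mathbf b^{\mathrm T}\mathbf y\le d$.

The algorithm first searches for a clock for each body piece separately, and then searches for $\eta$. Each search has four steps.

1. *Template.* Introduce unknown coefficients for the maps, and unknowns for $K$ and for the bounds on $|g_m^f|$. For each pair $i=(f,m)$ that must at least be weak, add an unknown $e_i\ge0$ with the constraint $d_m^f\ge e_i$ on $H_m$.

2. *Linear constraints.* Use Farkas' Lemma to encode all requirements other than steadiness and strictness. The resulting system is homogeneous, so its solutions form a cone.

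3. *Forcing quiet pairs.* For each pair $i$, test by linear programming whether $e_i\ge1$ is feasible. If it is not, and $i$ must be steady, add the constraint $g_m^f=0$ on $H_m$. Repeat until no new constraint is added.

4. *Solution.* If $e_i\ge1$ is infeasible for a pair that must be strict, the search fails. Otherwise, take one solution with $e_i\ge1$ for each pair where this is feasible, and return their sum.

**Theorem 8.3.** *Under the assumptions of this section, the algorithm decides in polynomial time whether a clocked certificate exists, and computes one if it does. It succeeds whenever the DSM algorithm of [10] succeeds on the same input.*

*Proof.* Every valid choice of maps remains a solution throughout Step 3. Indeed, if $e_i\ge1$ is infeasible, then by homogeneity no current solution is strict at $i$. A valid choice must then be quiet at $i$. So a search fails only when no valid choice exists.

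Conversely, the sum in Step 4 lies in the final cone. It is strict at every pair where $e_i\ge1$ is feasible, and quiet at every other pair that must be steady. So it is valid.

Each round of Step 3, except the last, constrains a new pair. Hence the algorithm solves polynomially many linear programs of polynomial size.

Finally, a DSM-map found by the algorithm of [10] is strict on every piece. After subtracting its lower bound, it is a clocked certificate. ∎

**Example 8.4.** For Figure 1, use the invariant $z\ge1$ at labels 4–7 and *true* elsewhere. Consider the following maps.

| Labels | $\eta$ | $\rho_0$ | $\rho_1$ | $\rho_2$ |
|---|---|---|---|---|
| 1 | $x$ | $z$ | $y$ | $w$ |
| 2 | $x-1$ | $y$ | $y+w$ | $w+2$ |
| 3–6, 8 | $x-1$ | $z$ | $y+w$ | $w+2$ |
| 7 | $x-1$ | $z-1$ | $y+w$ | $w+2$ |
| 9 | $x-1$ | $z$ | $y$ | $w+2$ |
| 10 | $x-1$ | $z$ | $y$ | $w$ |

The map $\eta$ is weak at label 5 and quiet on the rest of the body. The triple $(\rho_0,\rho_1,\rho_2)$ is a clock for label 5, with $K=2$. The inner loop counts $z$ down, so the body terminates. By Theorem 8.2, the program terminates a.s. from every valuation.

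A fourth level in (C2) would be unsound. It would allow $y$ to grow cubically, and the exit probabilities $\beta(y)$ would then be summable.

## 9. Related Works

***Comparison with [10].*** We keep the modular setting of [10], where the lower bound is imposed only at the loop head. Our examples develop its random-walk counterexample. Its soundness proof shows that the variant tends to $-\infty$ on non-terminating runs, which forces a finite expected number of iterations. Theorem 6.5 has no such consequence and covers loops like the one in Figure 1.

***Complete proof rules.*** The rule of McIver, Morgan, Kaminski and Katoen [13] uses non-negative supermartingales with antitone progress functions. Condition (G2) borrows this device. Majumdar and Sathiyanarayana [12] proved that rule, and one of their own, relatively complete for programs with finite branching.

Completeness as such is therefore not new, and ours is semantic: we fix no assertion language. The gain of Theorem 6.5 lies in the signed maps that it admits, which yield the thresholds of Section 7 and the linear certificates of Section 8.

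***Supermartingales with negative values.*** Lexicographic certificates [1] have been extended to allow some negative values [4, 17], and recently to polynomial templates and $\omega$-regular properties [16]. Our stopping time $\tau$ is related in spirit to the waiver of the ranking condition at "coin-tossing" states in [17]. Proposition 5.1 and Example 8.4 separate our linear certificates from the linear ones of [1, 4, 17]. We do not claim to subsume those methods, nor a separation from polynomial templates.

***Techniques.*** Lemma 6.4 follows the value-function method of Dubins and Savage [5] and Hajek [8], who assume that the drift dominates a second moment. Estimate (2) is in the tradition of the Burkholder–Gundy comparisons between maxima and square functions [3]. For $p=\infty$, the series in Theorem 7.1 parallels Hirsch's test for the maximum of sums of independent variables [9]. The chain in (C2) resembles nested ranking functions [11]. The repeated search for strict transitions follows [2, 1].

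## 10. Conclusion

We extended the DSM-rule to a sound and complete modular rule that needs neither bounded differences nor strict decrease in the loop body. It gives the exact soundness threshold of the bounded-difference variant rule under non-decreasing $L^p$ bounds on durations, for every $p>1/2$. With state-dependent sampling, it also gives the exact condition on one-step differences that are bounded on one side. For affine programs with light-tailed sampling, a class of linear instances can be synthesized in polynomial time; we have not implemented this algorithm. The endpoint $p=1/2$ in Theorem 7.1, and differences unbounded on both sides in Theorem 7.2, are left open.

## References

[1] S. Agrawal, K. Chatterjee, P. Novotný. Lexicographic ranking supermartingales: an efficient approach to termination of probabilistic programs. POPL 2018. arXiv:1709.04037.

[2] C. Alias, A. Darte, P. Feautrier, L. Gonnord. Multi-dimensional rankings, program termination, and complexity bounds of flowchart programs. SAS 2010.

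[3] D. L. Burkholder, R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.* 124, 1970.

[4] K. Chatterjee, E. K. Goharshady, P. Novotný, J. Zárevúcky, Đ. Žikelić. On lexicographic proof rules for probabilistic termination. FM 2021. arXiv:2108.02188.

[5] L. E. Dubins, L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *Proc. Natl. Acad. Sci. USA* 53, 1965.

[6] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

[7] L. M. Ferrer Fioriti, H. Hermanns. Probabilistic termination: soundness, completeness, and compositionality. POPL 2015.

[8] B. Hajek. A maximal inequality for supermartingales. *Electron. Commun. Probab.*, 2014. arXiv:0911.4444.

[9] W. M. Hirsch. A strong law for the maximum cumulative sum of independent random variables. *Comm. Pure Appl. Math.* 18, 1965.

[10] M. Huang, H. Fu, K. Chatterjee, A. K. Goharshady. Modular verification for almost-sure termination of probabilistic programs. OOPSLA 2019. arXiv:1901.06087.

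[11] J. Leike, M. Heizmann. Ranking templates for linear loops. *Log. Methods Comput. Sci.* 11, 2015.

[12] R. Majumdar, V. R. Sathiyanarayana. Sound and complete proof rules for probabilistic termination. POPL 2025. arXiv:2404.19724.

[13] A. McIver, C. Morgan, B. L. Kaminski, J.-P. Katoen. A new proof rule for almost-sure termination. POPL 2018. arXiv:1711.03588.

[14] J.-F. Mertens, E. Samuel-Cahn, S. Zamir. Necessary and sufficient conditions for recurrence and transience of Markov chains, in terms of inequalities. *J. Appl. Probab.* 15, 1978.

[15] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[16] T. Takisaka, H. Qing, L. Zhang. Weakly non-negative supermartingales for omega-regular verification. arXiv:2607.17798, 2026.

[17] T. Takisaka, L. Zhang, C. Wang, J. Liu. Lexicographic ranking supermartingales with lazy lower bounds. CAV 2024. arXiv:2304.11363.

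[18] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
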